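\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Pb}{\overline{\Phi}}
\newcommand{\FW}{\mathrm{FWER}}
\newcommand{\CC}{\mathcal{C}}

\title{A Sharp Threshold for FWER to Go to Zero for Correlated Normal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The familywise error rate (FWER) of the Bonferroni method is known to vanish asymptotically for $n$ normal test statistics whose correlations have a positive lower bound. We assume only that among any $K+1$ of the statistics, some two have absolute correlation at least $r$. We show that the largest possible FWER then lies between constant multiples of $e^{-\Delta^2}/(1+\Delta)$ and $e^{-\Delta^2}$, where $\Delta=(\sqrt{\ln(n/K)}-\sqrt{(1-r)\ln n})_+/\sqrt r$, uniformly in $n$, $K$ and $r$. This gives the exact threshold for FWER to vanish, which for fixed $r$ is near $K=n^r$, and the exact exponent of its decay. We also obtain criteria with optimal constants for arbitrary correlation matrices, the exact threshold for factor models, and an extension to generalized familywise error rates.
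\end{abstract}

\section{Introduction}

Test statistics in genomics and imaging are correlated in irregular ways. Some pairs are strongly related, most pairs may be almost independent, and correlations of both signs occur. The Bonferroni method controls the familywise error rate (FWER) whatever the pattern, but its actual error rate can be a vanishing fraction of the target level $\alpha$. This article asks how much correlation is needed to force that to happen.

For equicorrelated normal statistics with correlation $\rho$, Das and Bhandari~\cite{DB21} have obtained the asymptotic bound $\alpha(1-\rho)$. Dey and Bhandari~\cite{DB23} have shown that the limit is zero for every $\rho>0$, and have used Slepian's inequality to extend this to correlations with a positive lower bound. Dey~\cite{D24,D25} treats stepwise procedures and non-normal models, again under positive dependence. Proschan and Shaw~\cite{PS} have found that when the correlations shrink, the limit can be $0$ or $1-e^{-\alpha}$ depending on their rate. The critical scale $1/\ln n$ is familiar from the work of Berman~\cite{Be} and Mittal and Ylvisaker~\cite{MY} on stationary sequences. More recently, Datta and Dey~\cite{DD1,DD2} have given asymptotically exact procedures for equicorrelated, block-equicorrelated and weakly dependent setups.

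Here we require no sign condition, stationarity or block structure. We only bound the size $K$ of a set of statistics whose pairwise absolute correlations are all below $r$. The setup of~\cite{DB23} has $K=1$ and $r$ fixed. We prove that $K$ may grow almost as fast as $n^r$ and no faster, so that all but a polynomially small fraction of the pairs may be independent. Our bounds hold for every $n$, and they allow $r$ to tend to $0$ or to $1$.

A related line of work in probability shows that a Gaussian field whose maximum is nearly as large as under independence has many nearly orthogonal coordinates; see Chatterjee~\cite{Ch} and Ding, Eldan and Zhai~\cite{DEZ}. Our result determines how many are needed to reach the Bonferroni cutoff. The example attaining our lower bound is the two-level generalized random energy model of Derrida~\cite{De}, in which the transition at $K\approx n^r$ is well known. Our main contribution is the upper bound, which says that no other correlation matrix has an essentially larger FWER.

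Section 2 fixes the notation and recalls the earlier result. Section 3 proves the main theorem and then turns to arbitrary sequences of correlation matrices. Generalized familywise error rates are treated in Section 4. Section 5 gives numerical values and examples, and Section 6 lists what remains open.

\section{Preliminaries}

Let $X_1,\dots,X_n$, $n\ge2$, be jointly normal with means $\mu_i$, unit variances and a possibly singular correlation matrix $\Sigma=(\rho_{ij})$. The null hypotheses are $H_{0i}:\mu_i=0$, and all probabilities are computed under the global null. We write $\phi$ and $\Phi$ for the standard normal density and distribution function, $\Pb=1-\Phi$, $[n]=\{1,\dots,n\}$ and $x_+=\max(x,0)$. For $\alpha\in(0,1)$, the Bonferroni cutoff is $c_{\alpha,n}=\Phi^{-1}(1-\alpha/n)$, and
\[
\FW(n,\alpha,\Sigma)=\PP\Big(\max_{i\in[n]}X_i>c_{\alpha,n}\Big).
\]
The main result of~\cite{DB23} and its extension read as follows.

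\begin{theorem}[Dey and Bhandari]\label{old}
If $\rho_{ij}=\rho\in(0,1]$ for all $i\neq j$, or more generally if $\liminf\rho_{ij}>0$, then $\FW(n,\alpha,\Sigma)\to0$ for every $\alpha\in(0,1)$.
\end{theorem}

For an integer $K\in[n]$ and $r\in(0,1]$, let $\CC(n,K,r)$ be the class of $n\times n$ correlation matrices such that
\[
\text{every set of $K+1$ indices contains a pair $i\neq j$ with $|\rho_{ij}|\ge r$.}
\]
The matrices in Theorem~\ref{old} belong to such a class with $K$ and $r$ fixed. We study
\[
\FW^*(n,\alpha,K,r)=\sup_{\Sigma\in\CC(n,K,r)}\FW(n,\alpha,\Sigma).
\]
One member of the class is the \emph{block model}. It consists of $K$ independent blocks, each of size $\lfloor n/K\rfloor$ or $\lceil n/K\rceil$, with common correlation $r$ inside each block.

For real $m\in[1,n]$, define
\[
\Delta(n,m,r)=\frac{\big(\sqrt{\ln m}-\sqrt{(1-r)\ln n}\,\big)_+}{\sqrt r}.
\]
Since $m\le n$ and $1-\sqrt{1-r}\le r$, we have
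\begin{equation}\label{Dsmall}
\Delta(n,m,r)^2\le r\ln m.
\end{equation}
For upper bounds we work with
\[
u=\Phi^{-1}(1-1/n),\qquad Q(A)=\PP\Big(\max_{i\in A}|X_i|>u\Big)\quad(A\subseteq[n]),
\]
where $Q(\emptyset)=0$. As $u\le c_{\alpha,n}$, we have $\FW(n,\alpha,\Sigma)\le Q([n])$ for every $\alpha$.

\section{Main Results}

We begin with the main theorem.

\begin{theorem}\label{main}
There is an absolute constant $C$, and for each $\alpha\in(0,1)$ a constant $\kappa_\alpha>0$, with the following property. For all $n\ge2$, $K\in[n]$ and $r\in(0,1]$, writing $\Delta=\Delta(n,n/K,r)$,
\[
\kappa_\alpha\,\frac{e^{-\Delta^2}}{1+\Delta}\ \le\ \FW^*(n,\alpha,K,r)\ \le\ C\,e^{-\Delta^2}.
\]
The lower bound holds for the block model. In particular, for arbitrary sequences $K_n$ and $r_n$,
\[
\FW^*(n,\alpha,K_n,r_n)\to0\quad\text{if and only if}\quad\Delta(n,n/K_n,r_n)\to\infty .
\]
\end{theorem}

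Call $S\subseteq[n]$ an \emph{$r$-star with centre $i$} if $i\in S$ and $|\rho_{ij}|\ge r$ for all $j\in S$. If $\Sigma\in\CC(n,K,r)$, then $K$ such stars cover $[n]$. Two members of a star can, however, be uncorrelated or negatively correlated, so Slepian's inequality does not compare $\Sigma$ with the block model. We proceed instead in the following steps.
\begin{enumerate}
\item Choose an auxiliary level $v$ and estimate two normal tails associated with it.
\item Use Ehrhard's inequality to show that if the centre of a star has a fair chance of exceeding $u$ alone, then the rest of the star is unlikely to exceed $u$.
\item Deduce that either the centre or the whole star can be deleted at a small cost in $Q$.
\end{enumerate}
Each step is a lemma, and repeated deletion then proves the upper bound. The first lemma uses the inequality of Gordon~\cite{Go}.

\begin{theorem}[Gordon]\label{gordon}
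For $x>0$, we have $x\phi(x)/(1+x^2)<\Pb(x)<\phi(x)/x$. In particular, $\Pb(x)\ge\phi(x)/(2x)$ for $x\ge1$.
\end{theorem}

Throughout, $s=\sqrt{1-r}$. Given $v>0$, put
\begin{equation}\label{az}
a=\frac{v-su}{\sqrt r},\qquad z=\frac{u-sv}{\sqrt r},\qquad\text{so that}\quad z^2+v^2=a^2+u^2 .
\end{equation}

\begin{lemma}\label{L1}
Let $r\in(0,1)$ and $m\in[1,n]$, and suppose that $\Delta=\Delta(n,m,r)\ge5$. Then $v=\sqrt{2\ln(2m\sqrt r)}$ is well defined and positive, and
\begin{gather}
a>0,\qquad m\,\Pb(\sqrt{1+r}\,v)\le\Pb(\sqrt r\,v),\label{adm}\\
\Pb(a)\le e^{-\Delta^2},\qquad \Pb(z)\le 32\,\frac mn\,e^{-\Delta^2}.\label{tails}
\end{gather}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{L1}]
Write $U=\sqrt{2\ln n}$, $V=\sqrt{2\ln m}$, $D=\sqrt2\,\Delta=(V-sU)/\sqrt r$ and $\gamma=\ln(1/r)$. Then $sU\le V\le U$, and \eqref{Dsmall} gives $rV^2\ge D^2\ge50$. In particular, $u\ge1$. Theorem~\ref{gordon} and $\Pb(u)=1/n$ yield
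\[
\ln(2\pi u^2)\le U^2-u^2\le\ln(8\pi u^2).
\]
Hence $u\le U$ and $u^2\ge U^2-\ln(8\pi U^2)\ge U^2/2$. It follows that
\begin{equation}\label{uU}
ru^2\ge25,\qquad U^2-u^2\ge\ln U^2\ge\gamma .
\end{equation}

We have $v^2=V^2+\ln(4r)\ge V^2-\gamma$, so $rv^2\ge49$. Since $e^{v^2/2}=2m\sqrt r$, Theorem~\ref{gordon} gives
\[
m\,\Pb(\sqrt{1+r}\,v)\le\frac{m\,e^{-v^2/2}\phi(\sqrt r\,v)}{v}=\frac{\phi(\sqrt r\,v)}{2\sqrt r\,v}\le\Pb(\sqrt r\,v).
\]

Next we estimate $a$. The inequality $\sqrt{1-x}\ge1-x/2-x^2/2$ holds on $[0,1]$. Taking $x=\gamma/V^2$ and using $V^{-2}\le r$, we get
\[
v\ge V-\frac{\gamma+r\gamma^2}{2V}.
\]
By \eqref{uU} and $sU\le V$,
\[
s(U-u)\ge\frac{s\gamma}{2U}\ge\frac{(1-r)\gamma}{2V}.
\]
Also $r\gamma+r\gamma^2\le e^{-1}+4e^{-2}<1$. Adding the last two displays gives $v-su\ge V-sU-1/(2V)$, and therefore
\[
a\ge D-\frac1{2\sqrt r\,V}\ge D-\frac1{2D}>0 .
\]
Thus $a^2\ge D^2-1$ and $e^{-a^2/2}\le2e^{-\Delta^2}$. The bound $\Pb(a)\le\frac12e^{-a^2/2}$ proves the first part of \eqref{tails}.

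Finally, $v^2-u^2\le\ln(32\pi ru^2)\le ru^2/2$, because $ru^2\ge25$. Hence
\[
u^2-s^2v^2=ru^2-s^2(v^2-u^2)\ge ru^2/2 .
\]
This gives $sv<u$ and $u-sv\ge ru/4$, that is, $z\ge\sqrt r\,u/4$. By \eqref{az} and $\phi(u)/u\le2/n$,
\[
\Pb(z)\le\frac{\phi(z)}z=\frac{2m\sqrt r\,e^{-a^2/2}\phi(u)}{z}\le8m\,e^{-a^2/2}\,\frac{\phi(u)}u\le32\,\frac mn\,e^{-\Delta^2}.\qedhere
\]
\end{proof}

The second step rests on the inequality of Ehrhard~\cite{Eh}. Its use for the tails of convex functions of a Gaussian vector is well established; see, for example, Paouris and Valettas~\cite{PV}.

\begin{theorem}[Ehrhard]\label{ehr}
Let $g$ be a standard normal vector in $\mathbb R^d$, and let $A,B\subseteq\mathbb R^d$ be closed convex sets with probabilities in $(0,1)$. For $t\in[0,1]$,
\[
\Phi^{-1}\big(\PP(g\in tA+(1-t)B)\big)\ge t\,\Phi^{-1}\big(\PP(g\in A)\big)+(1-t)\,\Phi^{-1}\big(\PP(g\in B)\big).
\]
\end{theorem}

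\begin{lemma}\label{L2}
Let $r\in(0,1)$, $m\ge1$ and $u,v>0$ satisfy \eqref{adm}. Let $Y$ and $Y_j$, $j\in T$, be jointly normal with mean $0$ and variance $1$, where $1\le|T|\le m$ and $\rho_j=\operatorname{Corr}(Y,Y_j)\in[r,1)$. If
\[
\PP\Big(\max_{j\in T}Y_j\le u\ \Big|\ Y=u\Big)\ge\Pb(a),
\]
then
\[
\PP\Big(Y\le u,\ \max_{j\in T}Y_j>u\Big)\le\Pb(z)+m\,\Pb(u)\Pb(a).
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{L2}]
Write $Y_j=\rho_jY+\langle w_j,g\rangle$, where $w_j\neq0$ and $g$ is a standard normal vector independent of $Y$. Then
\[
G(x):=\PP\Big(\max_{j\in T}Y_j\le u\ \Big|\ Y=x\Big)=\PP(g\in A_x),\qquad A_x=\bigcap_{j\in T}\{y:\langle w_j,y\rangle\le u-\rho_jx\}.
\]
For $x\le u$, the convex set $A_x$ contains a neighbourhood of the origin and lies in a half-space, so $0<G(x)<1$. Moreover, $tA_x+(1-t)A_{x'}\subseteq A_{tx+(1-t)x'}$. By Theorem~\ref{ehr}, $H=\Phi^{-1}\circ G$ is concave on $(-\infty,u]$.

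We must bound $\int_{-\infty}^u(1-G(x))\phi(x)\,dx$. Put $\sigma=\sqrt{1-r^2}$, and split the integral at
\[
x_*=\frac{u-s(1+r)v}{r}.
\]
Direct calculation gives
\begin{equation}\label{xstar}
\frac{u-rx_*}{\sigma}=\sqrt{1+r}\,v,\qquad\frac{ru-x_*}{\sigma}=\sqrt{\frac{1+r}{r}}\;a\ge a .
\end{equation}
In particular, $x_*<ru$.

The derivative of $(u-\rho x)/\sqrt{1-\rho^2}$ in $\rho$ is $(\rho u-x)/(1-\rho^2)^{3/2}$, which is nonnegative when $x\le ru$ and $\rho\ge r$. The union bound therefore gives
\begin{equation}\label{union}
1-G(x)\le m\,\Pb\Big(\frac{u-rx}{\sigma}\Big)\qquad(x\le ru).
\end{equation}
Let $(Y,Y')$ be a standard normal pair with correlation $r$. Using \eqref{union}, then conditioning on $Y'$ and using \eqref{xstar}, we obtain
\begin{equation}\label{left}
\int_{-\infty}^{x_*}(1-G(x))\phi(x)\,dx\le m\,\PP(Y\le x_*,\ Y'>u)\le m\,\Pb(u)\Pb(a).
\end{equation}

On $[x_*,u]$ we compare $H$ with the line
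\[
\ell(x)=\frac{u-sv-rx}{s\sqrt r}.
\]
By \eqref{union}, \eqref{xstar} and \eqref{adm}, we have $H(x_*)\ge\sqrt r\,v=\ell(x_*)$. By hypothesis, $H(u)\ge-a=\ell(u)$. Concavity gives $H\ge\ell$ on $[x_*,u]$. With $Z$ standard normal and independent of $Y$, it follows that
\[
\int_{x_*}^{u}(1-G(x))\phi(x)\,dx\le\int_{\mathbb R}\Pb(\ell(x))\phi(x)\,dx=\PP\big(s\sqrt r\,Z+rY>u-sv\big)=\Pb(z),
\]
since $s^2r+r^2=r$. Adding \eqref{left} completes the proof.
\end{proof}

\begin{lemma}\label{L3}
There is an absolute constant $C_0$ with the following property. Let $r\in(0,1]$, $m\in[1,n]$ and $\eta=\exp\{-\Delta(n,m,r)^2\}$. If $S\subseteq A\subseteq[n]$ and $S$ is an $r$-star with centre $i$, then at least one of the following holds:
\begin{enumerate}
\item[\textup{(a)}] $Q(A)\le Q(A\setminus\{i\})+C_0\,\eta/n$;
\item[\textup{(b)}] $Q(A)\le Q(A\setminus S)+C_0\,(m+|S|)\,\eta/n$.
\end{enumerate}
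\end{lemma}

\begin{proof}[Proof of Lemma \ref{L3}]
Take $C_0=2e^{25}$ and write $S'=S\setminus\{i\}$. We have $Q(A)-Q(A\setminus S)\le Q(S)$ and
\begin{equation}\label{lone}
Q(A)-Q(A\setminus\{i\})\le\PP\big(|X_i|>u,\ |X_j|\le u\text{ for all }j\in S'\big)\le 2/n .
\end{equation}
Also $m\eta\ge1$ by \eqref{Dsmall}. If $\Delta(n,m,r)<5$, then (a) follows from \eqref{lone}. If $|\rho_{ij}|=1$ for some $j\in S'$, the probability in \eqref{lone} is zero and (a) holds again. If $S'$ is empty, then $Q(S)=2/n$ and (b) holds.

In the remaining case, change the signs of some $X_j$ so that $\rho_{ij}\in[r,1)$ for all $j\in S'$. This does not affect $Q$. Take $v$ from Lemma~\ref{L1} and put
\[
p(x)=\PP\Big(\max_{j\in S'}X_j\le u\ \Big|\ X_i=x\Big).
\]
This function is nonincreasing, because each $\rho_{ij}$ is positive. If $p(u)\le\Pb(a)$, then by symmetry the probability in \eqref{lone} is at most $2\Pb(u)p(u)\le2\eta/n$, and (a) holds.

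Suppose that $p(u)>\Pb(a)$. Partition $S'$ into at most $1+2|S|/m$ nonempty sets of size at most $\lfloor m\rfloor$. Lemma~\ref{L2} applies to each of them with $Y=X_i$, and by \eqref{tails} the bound it gives is at most $33m\eta/n$. Hence
\[
Q(S)\le2\,\PP\Big(\max_{j\in S}X_j>u\Big)\le\frac2n+2\Big(1+\frac{2|S|}m\Big)\frac{33m\eta}{n}\le132\,(m+|S|)\frac\eta n,
\]
which gives (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Put $m=n/K$.

\emph{Upper bound.} Let $\Sigma\in\CC(n,K,r)$ and start from $A=[n]$. While $A$ is nonempty, choose any $i\in A$ and apply Lemma~\ref{L3} to $S=\{j\in A:|\rho_{ij}|\ge r\}$. Delete $i$ from $A$ if (a) holds, and delete all of $S$ otherwise.

As in the greedy proof of Tur\'an's bound for independent sets, the centres of the deleted stars have pairwise absolute correlations below $r$. So at most $K$ stars are deleted. Every index is deleted exactly once, and adding the costs gives
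\[
Q([n])\le C_0\,(n+Km)\,\frac{e^{-\Delta^2}}n=2C_0\,e^{-\Delta^2}.
\]

\emph{Lower bound.} Since FWER is nondecreasing in $\alpha$, we may assume $\alpha\le1/2$. Write $c=c_{\alpha,n}>0$ and $t=\sqrt{\ln m/\ln n}\in[0,1]$. Craig's formula~\cite{Cr} states that
\[
2\Pb(x)=\frac2\pi\int_0^{\pi/2}\exp\Big(-\frac{x^2}{2\sin^2\theta}\Big)\,d\theta\qquad(x\ge0).
\]
Jensen's inequality therefore gives $2\Pb(tc)\le(2\Pb(c))^{t^2}\le n^{-t^2}=1/m$.

Take $\lfloor m\rfloor$ statistics from one block of the block model, and write them as $X_j=\sqrt r\,Z_0+sZ_j$ with independent standard normal $Z_0,Z_1,\dots$. The events
\[
E_j=\big\{X_j>c,\ Z_j>tc,\ Z_l\le tc\text{ for all }l\ne j,\ 1\le l\le\lfloor m\rfloor\big\},\qquad1\le j\le\lfloor m\rfloor,
\]
are disjoint. Given $X_j=x$, the variable $Z_j$ is $N(sx,r)$. The other $Z_l$ are independent of $(X_j,Z_j)$, and they are all at most $tc$ with probability at least $1-m\Pb(tc)\ge1/2$. Thus
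\[
\PP(E_j)\ge\frac{\alpha}{2n}\,\Pb\Big(\frac{(t-s)c}{\sqrt r}\Big).
\]
We have $c^2\le2\ln(n/\alpha)$, $(t-s)_+^2/r\le1$ and $\Delta^2=(t-s)_+^2\ln n/r$. The argument of $\Pb$ above is therefore at most
\[
a_0=\sqrt{2\Delta^2+2\ln(1/\alpha)}\ge1 .
\]
As $\lfloor m\rfloor\ge m/2$, each block produces a rejection with probability at least $\alpha\Pb(a_0)/(4K)$. The blocks are independent, so Theorem~\ref{gordon} gives
\[
\FW(n,\alpha,\Sigma)\ge1-e^{-\alpha\Pb(a_0)/4}\ge\frac{\alpha\Pb(a_0)}8\ge\frac{\alpha^2e^{-\Delta^2}}{16\sqrt{2\pi}\,a_0}\ge\kappa_\alpha\frac{e^{-\Delta^2}}{1+\Delta}.\qedhere
\]
\end{proof}

\begin{remark}\label{rate}
For fixed $r\in(0,1)$, the condition $\Delta\to\infty$ is equivalent to
\[
\frac{r\ln n-\ln K_n}{\sqrt{\ln n}}\to\infty .
\]
If $K_n=n^{b+o(1)}$ with $b\in[0,1]$, then
\[
\FW^*(n,\alpha,K_n,r)=n^{-E(r,b)+o(1)},\qquad E(r,b)=\frac{\big(\sqrt{1-b}-\sqrt{1-r}\,\big)_+^2}{r}.
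\]
For $K=1$ and varying $r_n$, the condition reduces to the classical one, $r_n\ln n\to\infty$.
\end{remark}

\begin{remark}
When $K=1$, the block model is the equicorrelated setup. Its FWER thus decays with exponent $(1-\sqrt{1-\rho})^2/\rho$. This corrects the exponent $\rho/(1-\rho)$ suggested by Remark 1 in the arXiv version of~\cite{DB23}.
\end{remark}

\begin{remark}
The FWER of the two-sided Bonferroni method lies between $\FW(n,\alpha/2,\Sigma)$ and $Q([n])$, so Theorem~\ref{main} holds for it too. The upper bound also holds under any configuration of true and false nulls, since only a subset of the statistics can then cause an error.
\end{remark}

We now consider a single, arbitrary sequence of correlation matrices $\Sigma_n$. For a function $\psi:[0,1]\to[0,1]$ and a nonempty $A\subseteq[n]$, put
\[
M_\psi(A)=\frac1{|A|^2}\sum_{i,j\in A}n^{\psi(|\rho_{ij}|)} .
\]
Say that $(\Sigma_n)$ is \emph{$\psi$-dependent} if $\min_{|A|\ge\varepsilon n}M_\psi(A)\to\infty$ for every $\varepsilon\in(0,1)$.

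\begin{theorem}\label{general}
Let $\alpha\in(0,1)$.
\begin{enumerate}
\item[\textup{(i)}] If $(\Sigma_n)$ is $\psi$-dependent for $\psi(x)=\lambda x$ with some $\lambda\in(0,1)$, then $\FW(n,\alpha,\Sigma_n)\to0$.
\item[\textup{(ii)}] If $\FW(n,\alpha,\Sigma_n)\to0$, then $(\Sigma_n)$ is $\psi$-dependent for $\psi(x)=2x/(1+x)$. In fact, for this $\psi$, $\FW(n,\alpha,\Sigma_n)\ge\alpha/M_\psi(A)$ for every nonempty $A$.
\end{enumerate}
\end{theorem}

Section 5 shows that (i) fails at $\lambda=1$ and that the constant $2$ in (ii) cannot be lowered. Part (i) is the new part. Part (ii) is the usual second moment argument, combined with the hypercontractive inequality of Nelson~\cite{Ne} in the following form.

\begin{theorem}[Nelson]\label{nelson}
If $(Y,Y')$ is a standard normal pair with correlation $\rho$, then $\EE[f(Y)g(Y')]\le\|f(Y)\|_{1+|\rho|}\,\|g(Y')\|_{1+|\rho|}$ for all measurable $f,g\ge0$.
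\end{theorem}

\begin{proof}[Proof of Theorem \ref{general}]
(i) Write $L=\ln n$, and fix $\varepsilon\in(0,1)$, $\delta>0$ and $\lambda'\in(\lambda,1)$. We claim that for all large $n$, every $A$ with $|A|\ge\varepsilon n$ contains an $r$-star $S$, for some $r\in(0,1]$, with $\Delta(n,|S|,r)\ge\delta$.

Suppose that $A$ contains no such star. For $i\in A$, let $m_i(r)$ be the number of $j\in A$ with $|\rho_{ij}|\ge r$. Then $\sqrt{\ln m_i(r)}\le\sqrt{(1-r)L}+\delta\sqrt r$ for all $r\in(0,1]$, and so
\[
\ln m_i(r)\le L-rL+2\delta\sqrt{rL}+\delta^2\le L-\lambda'rL+B,\qquad B=\delta^2+\frac{\delta^2}{1-\lambda'} .
\]
Consequently,
\[
\sum_{j\in A}n^{\lambda|\rho_{ij}|}=|A|+\int_0^1\lambda Le^{\lambda rL}m_i(r)\,dr\le n\Big(1+\frac{\lambda e^B}{\lambda'-\lambda}\Big).
\]
Hence $M_\psi(A)$ is at most a constant that does not depend on $n$ or $A$. This is impossible for large $n$, which proves the claim.

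Start from $A=[n]$ and apply Lemma~\ref{L3} to the star given by the claim, with $m=|S|$. Either alternative costs at most $2C_0e^{-\delta^2}/n$ for each deleted index. Repeat until fewer than $\varepsilon n$ indices remain, and use the union bound for these. We obtain $Q([n])\le2C_0e^{-\delta^2}+2\varepsilon$ for all large $n$. Since $\delta$ and $\varepsilon$ are arbitrary, (i) follows.

(ii) Let $p=\alpha/n$, and let $R$ be the number of $i\in A$ with $X_i>c_{\alpha,n}$. By Theorem~\ref{nelson},
\[
\EE R^2\le\sum_{i,j\in A}p^{2/(1+|\rho_{ij}|)}=p^2\sum_{i,j\in A}(n/\alpha)^{\psi(|\rho_{ij}|)}\le\frac{(\EE R)^2M_\psi(A)}{\alpha}.
\]
The Cauchy--Schwarz inequality $\PP(R>0)\ge(\EE R)^2/\EE R^2$ finishes the proof.
\end{proof}

Efron~\cite{Ef} has emphasized the root mean square correlation as a measure of dependence in large-scale testing. For nonempty $A\subseteq[n]$, let $\tau(A)=(|A|^{-2}\sum_{i,j\in A}\rho_{ij}^2)^{1/2}$. Also let $\mathcal F(n,d,h)$, for $h\in(0,1]$, be the class of $d$-factor correlation matrices in which the factors explain a fraction at least $h$ of each variance. These are the matrices $\Lambda\Lambda^{\top}+\Psi$, where $\Lambda$ is $n\times d$ with rows of squared length at least $h$, and $\Psi$ is positive semidefinite but not necessarily diagonal.

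\begin{corollary}\label{rms}
Let $\alpha\in(0,1)$.
\begin{enumerate}
\item[\textup{(i)}] If $(\ln n)\min_{|A|\ge\varepsilon n}\tau(A)\to\infty$ for every $\varepsilon\in(0,1)$, then $\FW(n,\alpha,\Sigma_n)\to0$.
\item[\textup{(ii)}] FWER tends to zero uniformly over $\mathcal F(n,d_n,h_n)$ if and only if $h_n\ln n/\sqrt{d_n}\to\infty$. In particular, it tends to zero uniformly over correlation matrices of rank at most $d_n$ if and only if $d_n=o(\ln^2n)$.
\end{enumerate}
\end{corollary}

\begin{proof}[Proof of Corollary \ref{rms}]
For $\psi(x)=x/2$, the inequality $e^y\ge y^2/2$ for $y\ge0$ gives $M_\psi(A)\ge(\tau(A)\ln n)^2/8$. So (i) follows from Theorem~\ref{general}(i).

For $\Sigma\in\mathcal F(n,d,h)$, let $\Lambda_A$ consist of the rows of $\Lambda$ indexed by $A$. As $\Psi$ is positive semidefinite and $\Lambda_A$ has rank at most $d$,
\[
\sum_{i,j\in A}\rho_{ij}^2\ge\operatorname{tr}\big((\Lambda_A\Lambda_A^\top)^2\big)\ge\frac{(\operatorname{tr}\Lambda_A\Lambda_A^\top)^2}{d}\ge\frac{h^2|A|^2}d .
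\]
Thus $\tau(A)\ge h/\sqrt d$, and (i) proves sufficiency in (ii).

For necessity, give $\Lambda$ independent entries uniform on $\{\pm\sqrt{h/d}\}$ and take $\Psi=(1-h)I$. For $i\ne j$,
\[
\EE\,n^{2|\rho_{ij}|}\le2\cosh^d\Big(\frac{2h\ln n}d\Big)\le2\exp\Big(\frac{2h^2\ln^2n}{d}\Big).
\]
With $\psi(x)=2x/(1+x)$, some realization of $\Lambda$ therefore has $M_\psi([n])\le1+2\exp(2h^2\ln^2n/d)$. By Theorem~\ref{general}(ii), its FWER stays away from zero along any subsequence on which $h_n\ln n/\sqrt{d_n}$ is bounded. The statement on rank is the case $h_n=1$.
\end{proof}

\section{Generalized familywise error rates}

The $k$-FWER is the probability of $k$ or more false rejections. Lehmann and Romano~\cite{LR} control it with the cutoff $\Phi^{-1}(1-k\alpha/n)$, for which
\[
k\text{-}\FW(n,\alpha,\Sigma)=\PP\Big(\#\big\{i:X_i>\Phi^{-1}(1-k\alpha/n)\big\}\ge k\Big).
\]
Dey and Bhandari~\cite{DB23} show that this tends to zero in the setting of Theorem~\ref{old} when $k\alpha<1$. The next result allows $k$ to grow with $n$.

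\begin{corollary}\label{kfwer}
Let $k\ge1$ be an integer with $N=\lfloor n/k\rfloor\ge2$. Let $K\in[N]$, $r\in(0,1]$ and $\Delta=\Delta(N,N/K,r)$. Then, for every $\alpha\in(0,1)$,
\[
\kappa_{\alpha/2}\,\frac{e^{-\Delta^2}}{1+\Delta}\le\sup_{\Sigma\in\CC(n,K,r)}k\text{-}\FW(n,\alpha,\Sigma)\le3C\,e^{-\Delta^2}.
\]
\end{corollary}

\begin{proof}[Proof of Corollary \ref{kfwer}]
Since $n/2\le kN\le n$, the Lehmann--Romano cutoff lies between $c_{\alpha,N}$ and $c_{\alpha/2,N}$.

Draw $N$ indices uniformly with replacement, independently of the data. For every draw, the selected statistics have a correlation matrix in $\CC(N,K,r)$. If at least $k$ of the $n$ statistics exceed the cutoff, one of them is selected with probability at least $1-(1-k/n)^N\ge1-e^{-1/2}>1/3$. Hence $k\text{-}\FW(n,\alpha,\Sigma)\le3\,\FW^*(N,\alpha,K,r)$.

Conversely, take $N$ statistics with correlation matrix in $\CC(N,K,r)$, and repeat each at least $k$ times to obtain $n$ statistics. The new matrix lies in $\CC(n,K,r)$, and one exceedance forces $k$ exceedances. So the supremum is at least $\FW^*(N,\alpha/2,K,r)$. Both bounds now follow from Theorem~\ref{main}.
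\end{proof}

\section{Numerical Values and Examples}

Table~\ref{tab} evaluates the exponent of Remark~\ref{rate}. Its first column is the equicorrelated case. The entries are small, so the decay of FWER is slow even under substantial correlation.

\begin{table}[ht]
\centering
\caption{The exponent $E(r,b)$ of the worst-case FWER when $K=n^{b+o(1)}$}\label{tab}
\medskip
\begin{tabular}{lccccc}
\hline
$r$ & $b=0$ & $b=0.2$ & $b=0.4$ & $b=0.6$ & $b=0.8$\\
\hline
0.1 & .0263 & 0 & 0 & 0 & 0\\
0.3 & .0889 & .0111 & 0 & 0 & 0\\
0.5 & .1716 & .0702 & .0091 & 0 & 0\\
0.7 & .2922 & .1717 & .0735 & .0103 & 0\\
0.9 & .5195 & .3715 & .2334 & .1111 & .0191\\
\hline
\end{tabular}
\end{table}

The following examples concern the sharpness of Theorem~\ref{general}.

\begin{example}[The minimum over subsets is needed]
Let half of the statistics be identical and the others independent. Then $M_\psi([n])\to\infty$ for $\psi(x)=x/2$, but FWER tends to $1-e^{-\alpha/2}$.
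\end{example}

\begin{example}[Part (i) fails at $\lambda=1$]
Take the block model with $r=1/2$ and $K=\lceil\sqrt n/\ln n\rceil$. In any set $A$, at least a fraction $1/K$ of the ordered pairs share a block. For $\psi(x)=x$ this gives $M_\psi(A)\ge\sqrt n/K\to\infty$. But $\Delta(n,n/K,r)\to0$, so FWER stays away from zero by Theorem~\ref{main}.
\end{example}

\begin{example}[The constant $2$ in part (ii) is optimal]
This example is modelled on the detection threshold for spiked Wigner matrices; see Perry, Wein, Bandeira and Moitra~\cite{PWBM}. Let $G$ be an $N\times N$ matrix of independent standard normal variables, and put $W=(G+G^\top)/\sqrt{2N}$. We use the following facts~\cite{CDF}. As $N\to\infty$, $\lambda_{\max}(W)\to2$ in probability, and for fixed $\theta>1$ and a unit vector $e$, $\lambda_{\max}(W+\theta ee^\top)\to\theta+1/\theta$ in probability. By rotation invariance, the law of the latter eigenvalue does not depend on $e$.

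Fix $\lambda\in(0,2)$ and choose $q$ with $1/4<q<1/(2\lambda)$. For large $n$, put $N=\lfloor\sqrt{\ln n}\rfloor$ and $h=qN/\ln n$. Choose $e_1,\dots,e_n\in\{\pm N^{-1/2}\}^N$, using each vector at most $2n/2^N$ times. With standard normal $Z_i$, independent of each other and of $G$, set
\[
X_i=\sqrt h\,e_i^\top Ge_i+\sqrt{1-h}\,Z_i,\qquad\text{so that}\quad\rho_{ij}=h\langle e_i,e_j\rangle^2\quad(i\neq j).
\]
A sum $\xi$ of $N$ independent random signs satisfies $\EE e^{y\xi^2/N}\le(1-2y)^{-1/2}$ for $0\le y<1/2$. For $\psi(x)=\lambda x/(1+x)$, this gives
\[
M_\psi([n])\le1+4(1-2\lambda q)^{-1/2}.
\]
So the sequence is not $\psi$-dependent.

Nevertheless its FWER tends to zero. Write $c=c_{\alpha,n}$ and $\beta=\sqrt{2q/\ln n}$, so that $\beta\to0$ and $\beta c\to2\sqrt q>1$. Choose $\theta\in(1,2\sqrt q)$ and $t\in(2,\theta+1/\theta)$. Since $\EE[X_iW]=\beta e_ie_i^\top$, the matrix
\[
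W_i=W+\beta(c-X_i)e_ie_i^\top
\]
is independent of $X_i$. On the event $\{X_i>c\}$ we have $\lambda_{\max}(W_i)\le\lambda_{\max}(W)$. Therefore
\begin{align*}
\FW(n,\alpha,\Sigma_n)&\le\PP(\lambda_{\max}(W)>t)+\frac\alpha n\sum_{i=1}^n\PP(\lambda_{\max}(W_i)\le t)\\
&\le\PP(\lambda_{\max}(W)>t)+\PP\big(\beta(c-X_1)<\theta\big)+\PP\big(\lambda_{\max}(W+\theta e_1e_1^\top)\le t\big),
\end{align*}
and all three terms tend to zero.
\end{example}

\section{Concluding Remarks}

For Bonferroni FWER to stay away from zero, a normal family must contain, for every fixed $r\in(0,1)$, at least $n^re^{-O(\sqrt{\ln n})}$ statistics with pairwise absolute correlations below $r$. The block model shows that this number is best possible. Neither the signs of the correlations nor their arrangement in blocks plays a role in this threshold.

Two questions remain open. First, the bounds of Theorem~\ref{main} differ by a factor of order $1+\Delta$, which is $O(\sqrt{\ln n})$, and we have not tried to optimize the large constant $C$. We do not know whether the block model is extremal up to a constant factor. Second, our equivalences concern classes of matrices. For an individual sequence, Theorem~\ref{general} leaves a gap between its sufficient and its necessary condition, and Section 5 shows that adjusting the two constants cannot close it.

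\end{document}
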